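# Online Leasing under Martingale Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known worst-case guarantees for online leasing with changing prices grow with the size of the changes. We remove this dependence for markets in which every price is a supermartingale, with arbitrary volatility and correlations and an unknown law. The benchmark is the best strategy that knows the law of the market, and knows all demands if they are fixed in advance, but cannot foresee random price moves. Our main result is a randomized $\mathcal O(\log K\log^4 n)$-competitive algorithm for Steiner Forest Leasing with $n$ nodes and $K$ lease types. Every edge may follow its own price process, provided that on each day all edges have the same price ratios between lease types. We also obtain tight bounds of $\Theta(\log K)$ for the Parking Permit Problem and $\Theta(\min\{N,\log n\})$ for online Steiner Tree with $N$ terminals. If expected prices may rise by an unknown factor $\rho$, these last two upper bounds grow by a factor $\rho$. For network leasing with constant ratios between types, we then show nonconstructively that the ratio $\rho^2\operatorname{polylog}(nK)$ is achievable.

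**Keywords:** Online algorithms · Leasing · Price fluctuation · Steiner forest · Martingales

## 1 Introduction

A company that leases network capacity knows neither which connections it will need nor what they will cost. Meyerson [15] modeled the first uncertainty by the Parking Permit Problem, in which rainy days must be covered online by permits of $K$ different durations. He gave a randomized $\mathcal O(\log K)$-competitive algorithm and extended it to Steiner Forest Leasing, with ratio $\mathcal O(\log K\log n)$.

Feldkord, Markarian and Meyer auf der Heide [8] added the second uncertainty. If an adversary moves each price within a factor $f$, the deterministic ratio for parking permits becomes $\Theta(fK)$. They closed by asking for price models, drawn from real markets or from stochastic processes, in which the ratio does not depend on the largest price change.

The standard mathematical model of an efficient market is a martingale: a price may move by any amount, but its expected value tomorrow is its value today. We answer the question for this whole class, for a single permit and for networks.

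Networks are the difficult case. With fixed prices, one embeds the graph into a random tree and solves one permit problem per tree edge. When edge prices move separately, the shortest-path metric keeps changing. A tree chosen once ignores edges that become cheap, while a tree redrawn each day gives no reason to expect that a long lease will be reused.

**Our Contribution.** We call a market *fair* if each price is a supermartingale, and *$\rho$-fair* if no price can be expected to rise by more than a factor $\rho$. We compare with the best strategy that knows the market's law but not the outcomes of future random moves. For deterministic inputs, this is the usual offline optimum. Against a benchmark that also foresees random moves, no bounded ratio is possible (Sect. 2). Our algorithms know neither the law nor $\rho$.

- In $\rho$-fair markets, the Parking Permit Problem has a randomized $4\rho\ln(K+1)$-competitive algorithm. A similar bound holds for Set Cover Leasing (Sect. 3).
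- In fair markets, online Steiner Tree with $N$ terminals has ratio $\Theta(\min\{N,\log n\})$, compared with $\Theta(\log N)$ for fixed prices. So guarantees for fixed prices do not transfer automatically (Sect. 4).
- **Main result.** In fair markets, Steiner Forest Leasing has a randomized $\mathcal O(\log K\log^4n)$-competitive algorithm, provided the price of type $k$ on edge $e$ on day $t$ has the form $C_k(t)w_e(t)$. This includes online Steiner Forest and multicommodity Rent-or-Buy with fluctuating edge weights (Sect. 5).
- If the $C_k$ are constant, fractional leases can be rounded online without seeing any edge weight, with a polylogarithmic expected loss on every single edge. This gives one algorithm that is $\rho^2\operatorname{polylog}(nK)$-competitive for all $\rho$ at once. These two results are existential (Sect. 6).

The main algorithm routes each demand through a sequence of hubs determined by the current metric. The key step shows that, in a fair market, each edge leased by the benchmark is charged for only polylogarithmically many pairs of hubs in price-weighted expectation. This holds however long the lease lasts and however far prices move.

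## 2 Related Work and Background

We first discuss earlier work and the ideas we borrow, and then define the model.

**Related Work.** The closest work is [8], which followed Bienkowski's study of ski rental with changing prices [3]. Besides its adversarial bounds, [8] gives the ratio $\mathcal O(K)$ for a single resource with non-increasing prices, and $\mathcal O(K+1/p)$ when a low price appears with probability $p$. Its bounds for several resources depend on the size of the price changes.

For fixed prices, Coester and Turoczy [7] determine the randomized ratio of the Parking Permit Problem up to an additive constant and give a lossless rounding. Set Cover Leasing is treated in [1], deterministic Steiner Tree Leasing in [4], and online Steiner Tree in [13].

Stochastic network design usually assumes access to the distribution. The multistage Steiner Tree algorithm of [12] inflates all edge costs by a common factor, and its ratio grows with the number of stages. With arbitrary scenario-dependent edge costs, even two stages are as hard to approximate as Label Cover [10]. We know of no earlier competitive algorithm for network leasing under general martingale edge prices.

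Several of our tools are known:

- The fractional update and threshold rounding of Sect. 3 come from [2,5], and the graphs of Sect. 4 from [13].
- Hubs are chosen by the exponential shifts of Miller, Peng and Xu [16]. Stability of random clusterings has been studied for monotonically changing distances [9,17]. Our distances may move in both directions any number of times.
- Charging a route, scale by scale, to nearby parts of an optimal solution follows oblivious network design [11].
- Section 6 uses the duality between cost guarantees and per-edge guarantees, as in [6]. Kesselheim et al. [14] also combine minimax with martingales, in their case to track the posterior of an optimal solution.

**Background.** There are $T$ days, where $T$ is finite and unknown. A *lease* $i$ consists of a resource and a type $k\le K$. If bought on day $s$, it costs $P_i(s)>0$ and is held on the days $s\le t<s+l_k$. We allow $l_k=\infty$.

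*Markets.* A market is a probability space with a filtration $(\mathcal F_t)$. The prices and the finitely many demands of day $t$ are $\mathcal F_t$-measurable, and prices are integrable. Demands may depend on the prices so far. The market is *$\rho$-fair* if for every lease $i$ there is a supermartingale $Z_i$ with
$$P_i(t)\le Z_i(t)\le\rho P_i(t)\qquad\text{for all }t.$$
By taking Snell envelopes, this is equivalent to $\mathbb E[P_i(\tau)\mid\mathcal F_t]\le\rho P_i(t)$ for all $t$ and all stopping times $\tau\ge t$. *Fair* means $1$-fair. Prices confined to $[C_k,fC_k]$, as in [8], are $f$-fair. Martingale prices and non-increasing prices are fair.

*Competitiveness.* A *strategy* serves all demands, and its purchases on day $t$ are $\mathcal F_t$-measurable. Let $\mathrm{OPT}$ be the infimum of the expected costs of strategies. A strategy may depend on the market's law, so it knows all demands that are fixed in advance. An *online algorithm* sees only the prices and demands up to the current day, and its coins are independent of the market. It is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$.

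The benchmark cannot be allowed to foresee random prices. Take one permit of duration two, with rain on day 2 only. The price is $1$ on day 1. On day 2 it is $\varepsilon$ with probability $1-\varepsilon$, and otherwise it takes the value that makes its mean $1$. Every online algorithm pays at least $1$ in expectation, while foresight pays at most $2\varepsilon$.

We need two elementary facts. The first says that postponing purchases does not hurt in a fair market.

**Lemma 1.** *Let $X\ge0$ and $W>0$ be supermartingales.*

*(a) If $\mu_t,\nu_t\ge0$ are bounded and adapted, and $\sum_{s\le t}\mu_s\le\sum_{s\le t}\nu_s$ for all $t$, then $\mathbb E\sum_t\mu_tX_t\le\mathbb E\sum_t\nu_tX_t$.*

*(b) If $g:[0,\infty)\to[0,\infty)$ is continuous, concave and non-decreasing, then $W_t\,g(X_t/W_t)$ is a supermartingale.*

*Proof.* (a) With $S_t=\sum_{s\le t}(\nu_s-\mu_s)\ge0$, we have
$$\sum_t(\nu_t-\mu_t)X_t=S_TX_T+\sum_{t<T}S_t(X_t-X_{t+1}).$$
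Each term on the right has nonnegative expectation.

(b) The function $g$ is the infimum of countably many functions $q\mapsto A+Bq$ with $A,B\ge0$. Thus $Wg(X/W)$ is the infimum of the nonnegative supermartingales $AW+BX$, and so is a supermartingale. □

Consider a $\rho$-fair market. Let $z\ge0$ be bounded and $\mathcal F_s$-measurable, and let $\mu_t\ge0$ be adapted with $\sum_{t\ge s}\mu_t\le\gamma$. Applying (a) to $Z_i$ gives
$$\mathbb E\Big[z\sum_{t\ge s}\mu_tP_i(t)\Big]\le\gamma\rho\,\mathbb E[zP_i(s)].\tag{1}$$

## 3 Permits and Sets

In this section each demand is a *constraint*: a set of at most $D$ leases, one of which must be held on that day. We show that the usual multiplicative update, run with the current prices, is competitive in every $\rho$-fair market.

**Algorithm.** For each lease $i$ of type $k$, divide time into consecutive blocks of $l_k$ days. Keep a variable $x_i$ that is reset to $0$ at the start of each block. When a constraint $S$ arrives on day $t$, set $y_S=0$. While $\sum_{i\in S}x_i<1$, increase $y_S$ continuously, with
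$$\frac{dx_i}{dy_S}=\frac{x_i+1/D}{P_i(t)}\qquad(i\in S).$$
Each increase of $x_i$ is a fractional purchase, valid at least until the end of the block.

**Lemma 2.** *The fractional cost of serving $S$ is at most $2y_S$. For every lease $i$ of type $k$, the sum of $y_S/P_i(t)$ over the constraints $S\ni i$ arriving in any $l_k$ consecutive days is at most $2\ln(D+1)$. In a $\rho$-fair market, the expected fractional cost is at most $4\rho\ln(D+1)\cdot\mathrm{OPT}$.*

*Proof.* The cost grows at rate $\sum_{i\in S}(x_i+1/D)\le2$. Serving $S$ increases $\ln(1+Dx_i)$ by $y_S/P_i(t)$. Since $x_i\le1$, and $l_k$ consecutive days meet at most two blocks, the second claim follows.

Now fix a strategy. Each constraint contains a lease that the strategy holds. Let $\mu_t^i$ be the sum of $y_S/P_i(t)$ over the constraints $S\ni i$ of day $t$. Then $\sum_Sy_S$ is at most the sum, over the strategy's purchases of a lease $i$ on a day $s$, of $\sum_{s\le t<s+l_k}\mu^i_tP_i(t)$. Apply (1), with $z$ the indicator of the purchase and $\gamma=2\ln(D+1)$. □

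**Theorem 1** *(Upper Bound).* *In $\rho$-fair markets, the Parking Permit Problem has a randomized $4\rho\ln(K+1)$-competitive algorithm. Set Cover Leasing with $m$ sets and a known bound $N\ge2$ on the number of demands has a randomized $\mathcal O(\rho\log(mK+1)\log N)$-competitive algorithm.*

*Proof.* For permits, $D=K$ and $\sum_kx_k\le1$ at all times. Let each type $k$ own a subset of $[0,1)$ of measure $x_k$. When $x_k$ increases, type $k$ acquires the leftmost unowned points. When $x_k$ is reset, it releases its points. Draw one uniform $\theta\in[0,1)$, and buy type $k$ whenever it acquires $\theta$. On a rainy day all points end up owned, so the day is covered. Given the input, the expected payment on each day equals the fractional payment.

For sets, $D=mK$. For each lease and block, draw $h=\lceil\ln N\rceil$ independent uniform thresholds in $[0,1]$, and buy the lease when $x_i$ passes one of them. In expectation this costs at most $h$ times the fractional cost. A constraint remains unserved with probability at most $\prod_{i\in S}(1-x_i)^h\le1/N$. In that case, buy its currently cheapest lease, which costs no more than the current price of the one held by the strategy. By (1) with $\gamma=1$, these extra purchases cost at most $\rho\cdot\mathrm{OPT}$ in expectation. □

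The factor $\log K$ is necessary already for fixed prices [15]. A factor $\rho$ is necessary too: let a two-day permit cost $1$ and then $\rho$, and let only the second day possibly be rainy.

## 4 Permanent Edges

From now on, the resources are the edges of a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes. We begin with online Steiner Tree: purchases never expire, and each arriving terminal must be connected to a root, which counts as a terminal too. We give matching bounds for fair markets.

For the lower bound, the market repeatedly doubles the prices in a random half of the region in play and makes the other half almost free. The next terminal appears in the expensive half.

**Theorem 2** *(Lower Bound).* *For every $h\ge1$ there is a market with martingale prices, $\mathcal O(4^h)$ nodes and $h+1$ arriving terminals in which every randomized online algorithm for Steiner Tree pays at least $(h/8)\cdot\mathrm{OPT}$ in expectation.*

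*Proof.* Let $G_0$ be an edge between two *poles*. The graph $G_j$ has two parallel *sides* between its poles. Each side consists of two copies of $G_{j-1}$, joined in series at a *midpoint*. We use $G_h$, with initial edge prices $2^{-h}$. One pole is the root, and the other is requested on day 1.

Let $\sigma_1,\dots,\sigma_h\in\{1,2\}$ be independent, uniform and $\mathcal F_1$-measurable, and put $A_1=G_h$. On day $t+1$, the midpoint of side $\sigma_t$ of $A_t$ is requested. Afterwards, a fresh fair coin selects one of the two copies on that side as $A_{t+1}$. Its prices are multiplied by $2-1/h$, and those of the other copy by $1/h$. All prices are martingales.

A strategy can buy on day 1 the pole-to-pole path that takes side $\sigma_t$ in every copy of $G_{h-t+1}$ it crosses. This path contains all terminals, so $\mathrm{OPT}\le1$.

Fix the coins of an online algorithm. By Lemma 1(a), we may postpone its purchases so that it only ever adds a path from the new terminal to its current tree. All leaves of this tree are terminals. Before day $t+1$, no terminal lies in the interior of $A_t$. Hence, if the tree has an edge in a side of $A_t$, it contains a pole-to-pole path within that side. Being acyclic, it has no edge in at least one side.

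The variable $\sigma_t$ is independent of $A_t$ and of this tree. So with probability at least $1/2$, the algorithm must buy a whole path from the midpoint to a pole of $A_t$. This costs at least $\frac12(1-\frac1{2h})^{t-1}\ge\frac14$. Summing over $t=1,\dots,h$ proves the theorem. □

For the upper bounds, we charge a distance $r$ to the beginning of a path.

**Lemma 3.** *Let the edges have positive lengths $w_e$, and let $Q$ be a simple path from $v$ of length at least $r>0$. Let $Q(v,r)$ consist of the edges $e\in Q$ that have $r\le2nw_e$ and an endpoint within distance $r$ of $v$. Then $\sum_{e\in Q(v,r)}\min\{w_e,r\}\ge r/2$.*

*Proof.* Take the shortest prefix of $Q$ of length at least $r$. Each of its edges has an endpoint within distance $r$ of $v$, and $\sum\min\{w_e,r\}\ge r$ over the prefix. Edges with $w_e<r/(2n)$ contribute less than $r/2$. □

The *greedy* algorithm buys a currently cheapest path from the new terminal to an earlier terminal.

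**Theorem 3** *(Upper Bound).* *In $\rho$-fair markets with at most $N$ arriving terminals, greedy is $\rho\min\{N,32\ln(6n+1)\}$-competitive for Steiner Tree.*

*Proof.* Fix a strategy and let $H$ be its current edge set. Each terminal costs greedy at most the current price of $H$, so (1) gives the bound $\rho N$.

For the other bound, let $d$ be the distance under the current lengths $Z_e$, and let $U$ be the current set of terminals. Put $g(q)=\ln(1+\min\{q,6n\})$ and
$$\Psi=\sum_{e\in H}\sum_{u\in e}Z_e\,g\big(d(u,U)/Z_e\big).$$
Each day has three steps.

1. *Prices move.* For fixed $U$, the distance $d(u,U)$ is a minimum of sums of supermartingales, hence a supermartingale. By Lemma 1(b), $\Psi$ does not increase in conditional expectation.
2. *The strategy buys edges.* Then $\Psi$ increases by at most $2\rho\ln(6n+1)$ times its payment.
3. *Terminals are inserted one at a time.* For a new terminal $v$, put $r=d(v,U)/4$, so greedy pays at most $4r$. Let $Q\subseteq H$ be a simple path from $v$ to the root. Each $e\in Q(v,r)$ has an endpoint whose distance to $U$ falls from at least $3r$ to at most $r$. With $q=r/Z_e\le2n$,
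$$g(3q)-g(q)\ge\frac{2q}{1+3q}\ge\frac12\min\{1,q\}.$$
No term of $\Psi$ increases, so by Lemma 3 the potential falls by at least $r/4$.

Since $\Psi$ starts at $0$ and is nonnegative, greedy's expected cost is at most $16\cdot2\rho\ln(6n+1)$ times that of the strategy. □

## 5 Leased Networks

In Steiner Forest Leasing, each day brings a set of pairs of distinct nodes. Each pair must be connected by edges held on that day. We assume a *common menu*:
$$P_{e,k}(t)=C_k(t)\,w_e(t).$$
Meyerson's model is the case in which both factors are constant. Here both may fluctuate, and fairness is required only of the products. We may take $w_e=P_{e,1}$, so both factors are observable. Let $d_t$ be the shortest-path metric of the weights $w_e(t)$.

We compare with a larger class of strategies. A *fractional strategy* buys bounded adapted amounts $z_{e,k}(t)\ge0$. The unexpired amounts on each edge, taken as its capacity, must support a unit flow for each pair of the day separately.

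**Theorem 4** *(Upper Bound).* *There is a randomized online algorithm for Steiner Forest Leasing whose expected cost, in every fair market with a common menu, is at most $\alpha=\mathcal O(\log(K+1)\log^4n)$ times the expected cost of any fractional strategy. In particular, it is $\alpha$-competitive.*

**Algorithm.** At the start, draw for each node $c$ an independent *rank* $\delta_c$, exponentially distributed with mean $1$. Let $M=\max_c\delta_c$. On day $t$, the *score* of $c$ at a node $v$ and a radius $r>0$ is
$$\delta_c-d_t(v,c)/r.$$
A node of maximum score is a *leader* at $(v,r)$. A node whose score is within $\gamma$ of the maximum is *$\gamma$-close* at $(v,r)$.

For a demand $\{v,v'\}$, let $r$ grow from $0$ to $d_t(v,v')$ and list the successive leaders at $(v,r)$, breaking ties by a fixed rule. Scores are affine in $1/r$. So the list is finite, it starts with $v$, and consecutive entries share the lead at some radius. Append the corresponding list for $v'$ in reverse order. The result is the *route* of the demand.

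A *link* is an unordered pair $\ell=\{a,b\}$ of distinct nodes, and we write $d_t(\ell)=d_t(a,b)$. A route *uses* the links formed by its distinct consecutive entries. Every link runs its own copy of the permit algorithm of Theorem 1, with prices $C_k(t)d_t(\ell)$. A day is rainy for $\ell$ if some route of that day uses $\ell$. When the copy buys a permit of type $k$, we lease all edges of a current shortest $a$–$b$ path with type $k$. This connects every demand.

For the analysis, note that moving the base node by distance at most $r$ changes each score at radius $r$ by at most $1$. Hence
$$c\text{ is }\gamma\text{-close at }(v,r)\text{ and }d_t(u,v)\le r\quad\Longrightarrow\quad c\text{ is }(\gamma+2)\text{-close at }(u,r).\tag{2}$$

Let $u$ be an endpoint of an edge $e$, and let $0<\lambda\le1$. A link is *$\lambda$-visible from $(e,u)$* on day $t$ if both its nodes are $4$-close at $(u,r)$ for some $r$ with $\lambda w_e(t)\le r\le2nw_e(t)$. Define the *charge*
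$$\chi_t(\ell,e)=4(M+2)\sum_{u\in e}\int_0^1\mathbf 1[\ell\text{ is }\lambda\text{-visible from }(e,u)\text{ on day }t]\,d\lambda.$$
We first show that the charges along any path serving a demand pay for each link of its route.

**Lemma 4.** *If the route of a demand on day $t$ uses $\ell$, and $Q$ is a simple path between the nodes of the demand, then $d_t(\ell)\le\sum_{e\in Q}\chi_t(\ell,e)w_e(t)$.*

*Proof.* There are a node $v$ of the demand $\{v,v'\}$ and a radius $0<r\le d_t(v,v')$ such that both nodes of $\ell$ are $2$-close at $(v,r)$. For a link within one list, both are leaders at some radius. For the link joining the two lists, apply (2) with $r=d_t(v,v')$.

The score of $v$ itself is nonnegative. So each $2$-close node is within distance $(M+2)r$ of $v$, and $d_t(\ell)\le2(M+2)r$.

Let $e\in Q(v,r)$. By (2), the link is $\lambda$-visible from an endpoint of $e$ for all $\lambda\le\min\{1,r/w_e(t)\}$. Thus $\chi_t(\ell,e)w_e(t)\ge4(M+2)\min\{w_e(t),r\}$. By Lemma 3, these terms sum to at least $2(M+2)r$. □

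The next lemma is the core of the proof. It bounds the total charge to one edge over the entire future, even if each link chooses adaptively when to charge it.

**Lemma 5** *(Stability).* *There is $\beta=\mathcal O(\log^4n)$ such that the following holds in every fair market with a common menu. Fix an edge $e$, a type $k$, a day $s$ and a bounded $\mathcal F_s$-measurable $z\ge0$. For each link $\ell$, let $\mu_t(\ell)\ge0$ be determined by the ranks and $\mathcal F_t$, with $\sum_{t\ge s}\mu_t(\ell)\le1$. Then*
$$\mathbb E\Big[z\sum_{t\ge s}\sum_\ell\mu_t(\ell)\chi_t(\ell,e)P_{e,k}(t)\Big]\le\beta\,\mathbb E[zP_{e,k}(s)].$$

*Proof.* We may assume $\mathbb Ez>0$. Reweighting the probability measure by $z/\mathbb Ez$ preserves the supermartingale property from day $s$ on, as well as the law and independence of the ranks. So assume $z=1$, and consider only days $t\ge s$.

Fix $u\in e$ and $\lambda\in(0,1]$. Put
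$$W_t=P_{e,k}(t),\qquad X_c(t)=C_k(t)\,d_t(u,c).$$
Both are supermartingales, since $X_c$ is the minimum over $u$–$c$ paths of the sum of their type-$k$ prices. The score of $c$ at $(u,Rw_e(t))$ equals $\delta_c-X_c(t)/(RW_t)$.

Let $\delta$ be a fixed rank vector and $j\ge1$ an integer. Say that a link *stands out for $(\delta,j)$* on day $t$ if, for some $R\in[\lambda,2n]$, both its nodes have score at least $j+1$ at $(u,Rw_e(t))$, while all other nodes have score at most $j$. Let $\tau$ be the first day on which $\ell$ stands out. This is a stopping time. Set
$$F(\ell,\delta,j)=\mathbb E[W_\tau],$$
where the expectation is over the market only, and $W_\tau=0$ if there is no such day. Clearly $F(\ell,\delta,j)=0$ for $j>M$.

*Step 1: few links ever stand out.* We claim that, for all $\delta$ and $j$,
$$\sum_\ell F(\ell,\delta,j)\le4M\ln(1+2n/\lambda)\,\mathbb EW_s.\tag{3}$$
For the nodes $c$ with $\delta_c>j$, put
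$$q_c(t)=\frac{X_c(t)}{(\delta_c-j)W_t}.$$
Suppose $\{a,b\}$ stands out on day $t$ with parameter $R$. Then $\delta_a,\delta_b\ge j+1$, and rearranging the score inequalities gives
$$q_a(t),\,q_b(t)\le(1-1/M)R,\qquad q_c(t)\ge R\ \text{ for all other }c\text{ with }\delta_c>j.\tag{4}$$
In particular, at most one link stands out on any day.

Let $g(q)=\ln(1+\min\{q,2n\}/\lambda)$. We track the link $\{a,b\}$ that stood out most recently, and use the potential
$$\Psi=W_t\big(g(q_a(t))+g(q_b(t))\big).$$
Until some link has stood out, we track two placeholders with $q\equiv2n$. Thus $\Psi$ starts at $2g(2n)W_s$. When prices move and the tracked link is held fixed, $\Psi$ does not increase in conditional expectation, by Lemma 1(b).

When a different link stands out on day $t$, we replace one or both tracked nodes. By (4), each replacement lowers $\Psi$ by at least
$$W_t\big(g(R)-g((1-1/M)R)\big)\ge W_t\,\frac{R/M}{\lambda+R}\ge\frac{W_t}{2M}.$$
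Such a switch happens whenever a link stands out for the first time. Since $\Psi\ge0$, this proves (3).

*Step 2: a visible link stands out once its ranks are raised.* Let $\delta^\ell$ be obtained from $\delta$ by adding $6$ to the ranks of both nodes of $\ell$. Suppose that, under $\delta$, the link $\ell$ is $\lambda$-visible from $(e,u)$ on day $t$, with radius $r$. Let $\Phi\ge0$ be the maximum score at $(u,r)$, and let $j=\lfloor\Phi\rfloor+1$. All scores are at most $j$, and both nodes of $\ell$ have score at least $j-5$. So $\ell$ stands out for $(\delta^\ell,j)$ on day $t$.

For each $j$, the sum of $\mu_t(\ell)$ over the days on which $\ell$ stands out for $(\delta^\ell,j)$ is at most $1$, and none of these days precedes the corresponding $\tau$. Apply Lemma 1(a) with $\nu_t=\mathbf 1[t=\tau]$ and sum over $j$. Writing $I_t(\ell)$ for the indicator of $\lambda$-visibility from $(e,u)$, we get
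$$\mathbb E\Big[\sum_t\mu_t(\ell)I_t(\ell)W_t\;\Big|\;\delta\Big]\le\sum_{j\ge1}F(\ell,\delta^\ell,j).\tag{5}$$

*Step 3: averaging over the ranks.* The density of $\delta^\ell$ is everywhere at most $\exp(12)$ times that of $\delta$. Also, raising ranks does not decrease $M$. Multiply (5) by $M+2$, average over $\delta$, and apply these two facts to each link separately. Summing over the links and then using (3) for the at most $M$ relevant values of $j$ gives
$$\begin{aligned}
\mathbb E\Big[(M+2)\sum_{\ell,t}\mu_t(\ell)I_t(\ell)W_t\Big]&\le\exp(12)\,\mathbb E_\delta\Big[(M+2)\sum_{j\ge1}\sum_\ell F(\ell,\delta,j)\Big]\\
&\le4\exp(12)\,\mathbb E[M^2(M+2)]\,\ln(1+2n/\lambda)\,\mathbb EW_s.
\end{aligned}$$
Finally, $\int_0^1\ln(1+2n/\lambda)\,d\lambda\le1+\ln(2n+1)$. Integrating over $\lambda$ and summing over both endpoints of $e$ proves the lemma with
$$\beta=32\exp(12)\,\big(1+\ln(2n+1)\big)\,\mathbb E[M^2(M+2)].$$
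Since $\Pr[M>\ln n+x]\le\exp(-x)$, we have $\beta=\mathcal O(\log^4n)$. □

*Proof of Theorem 4.* Let $y_t(\ell)$ be the value $y_S$ computed on day $t$ by the permit algorithm of link $\ell$, or $0$ if the day is not rainy for $\ell$. It is determined by the ranks and $\mathcal F_t$. By Lemma 2 and the rounding in Theorem 1, our expected cost is at most $2\,\mathbb E\sum_{t,\ell}y_t(\ell)$. Also by Lemma 2, the numbers
$$\mu_t^k(\ell)=\frac{y_t(\ell)}{C_k(t)d_t(\ell)}$$
sum to at most $2\ln(K+1)$ over any $l_k$ consecutive days.

Fix a fractional strategy $z$. If $y_t(\ell)>0$, take a demand of day $t$ whose route uses $\ell$, and decompose its unit flow into simple paths. Averaging Lemma 4 over these paths gives
$$d_t(\ell)\le\sum_{e,k}\ \sum_{s:\,s\le t<s+l_k}z_{e,k}(s)\,\chi_t(\ell,e)\,w_e(t).$$
Multiply by $y_t(\ell)/d_t(\ell)$ and sum over $t$ and $\ell$:
$$\sum_{t,\ell}y_t(\ell)\le\sum_{e,k,s}z_{e,k}(s)\sum_{s\le t<s+l_k}\sum_\ell\mu_t^k(\ell)\,\chi_t(\ell,e)\,P_{e,k}(t).$$
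By Lemma 5, the term for $(e,k,s)$ has expectation at most $2\beta\ln(K+1)\,\mathbb E[z_{e,k}(s)P_{e,k}(s)]$. The theorem follows with $\alpha=4\beta\ln(K+1)$. □

## 6 Generalizations

Lemma 5 uses exact fairness, which a real market may not offer. We now relax it for a *fixed menu*, that is, for prices $P_{e,k}(t)=C_kw_e(t)$ with constants $C_k$. The first step turns Theorem 4 into a rounding statement that mentions no market.

Fix $G$, the menu, and a finite set of allowed amounts containing $0$. A *fractional input* reveals, day by day, the demands and allowed amounts $z_{e,k}(t)$ that serve them fractionally. A *rounding* must serve the same demands online with whole leases.

**Theorem 5** *(Transformation).* *There is a randomized rounding, which sees no edge weights, such that for every fractional input, every edge $e$ and every day $t$,*
$$\sum_{s\le t}\sum_kC_k\Pr[(e,k)\text{ is bought on day }s]\le\alpha\sum_{s\le t}\sum_kC_k\,z_{e,k}(s).$$

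*Proof.* First fix the horizon $T$, and consider the following finite zero-sum game. One player chooses a deterministic rounding that buys each lease at most once per day. The other chooses an input $I$, an edge $e^*$ and a day $t^*$. The first player pays
$$\sum_{s\le t^*}\sum_kC_k\big(\mathbf 1[(e^*,k)\text{ is bought on day }s]-\alpha z_{e^*,k}(s)\big).$$
By the minimax theorem, it suffices to find, for every distribution of $(I,e^*,t^*)$, a rounding with expected payment at most $0$. By continuity, we may assume that the distribution has full support.

Let $\mathcal F_s$ be generated by the first $s$ days of $I$, and define
$$w_e(s)=\Pr[e^*=e,\ t^*\ge s\mid\mathcal F_s].$$
These weights are positive supermartingales, so they define a fair market, in which $z$ is a fractional strategy. The expected payment of any rounding equals its expected cost in this market minus $\alpha$ times that of $z$. The weights are functions of the input seen so far. Hence the algorithm of Theorem 4, with duplicate purchases dropped, is a randomized rounding. Its expected payment is at most $0$.

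To remove the dependence on $T$, note that a solution for one horizon restricts to a solution for each shorter horizon. For each horizon, the solutions form a compact set of distributions on a finite set. A diagonal subsequence therefore yields a consistent family of solutions, which is a single randomized rounding. □

**Theorem 6** *(Upper Bound).* *For Steiner Forest Leasing with a fixed menu, there is one randomized online algorithm that is $\mathcal O(\rho^2\log(nK)\log(K+1)\log^4n)$-competitive in every $\rho$-fair market, for all $\rho\ge1$.*

*Proof.* Let $D=|E|K$. On each day, give the fractional algorithm of Sect. 3 one constraint for each cut that separates a demand. The constraint consists of all leases on the edges of that cut. By Lemma 2, the expected fractional cost is at most $4\rho\ln(D+1)\cdot\mathrm{OPT}$.

Put $\tilde x_i=\lfloor2Dx_i\rfloor/D$. Each constraint has $\tilde x$-value at least $2-1=1$. By the max-flow min-cut theorem, the daily increases of $\tilde x$ form a fractional input, with amounts that are multiples of $1/D$ in $[0,2]$. Their running totals are at most twice those of the increases of $x$. Round this input by Theorem 5.

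Fix an edge $e$. Let $\mu_t$ be the sum of $C_k$ over the leases bought on $e$ on day $t$, averaged over the rounding's coins. Let $\nu_t$ be the corresponding fractional quantity for $x$. Both are bounded and adapted, and $\sum_{s\le t}\mu_s\le2\alpha\sum_{s\le t}\nu_s$ for all $t$. Take a supermartingale $Z$ with $w_e\le Z\le\rho w_e$. By Lemma 1(a),
$$\mathbb E\sum_t\mu_tw_e(t)\le\mathbb E\sum_t\mu_tZ_t\le2\alpha\,\mathbb E\sum_t\nu_tZ_t\le2\alpha\rho\,\mathbb E\sum_t\nu_tw_e(t).$$
Summing over the edges gives the ratio $8\alpha\rho^2\ln(D+1)$. □

## 7 Concluding Remarks and Future Work

Against a benchmark that cannot foresee random price moves, the size of the price changes can be replaced by the size of the *predictable increase*. The table lists the randomized bounds for $K\ge2$. Its first column is from [13,15].

| | Fixed prices | Fair markets | $\rho$-fair markets |
|---|---|---|---|
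| Parking Permit | $\Theta(\log K)$ | $\Theta(\log K)$ | $\mathcal O(\rho\log K)$ |
| Steiner Tree | $\Theta(\log N)$ | $\Theta(\min\{N,\log n\})$ | $\mathcal O(\rho\min\{N,\log n\})$ |
| Steiner Forest Leasing | $\mathcal O(\log K\log n)$ | $\mathcal O(\log K\log^4n)$, common menu | $\rho^2\operatorname{polylog}(nK)$, fixed menu |

Three questions remain. First, we do not know the right power of $\log n$ in Theorem 4, where the lower bounds above give only $\Omega(\log K+\log n)$. Second, Theorem 6 provides no efficient algorithm, and its factor $\rho^2$ might be reducible to $\rho$. Third, our network results need a common menu. Without one, each lease type defines its own metric, and we do not know whether a polylogarithmic ratio is possible.
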